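\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{x}}
\DeclareMathOperator{\Hom}{Hom}

\title{Topology of the Optimal Damping Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n\ge2$ coupled linear oscillators with symmetric, not necessarily positive definite damping, the best decay rate is the geometric mean of the natural frequencies. We describe all damping matrices that attain it. Unless all frequencies coincide, they form a set of dimension $(n-1)(n-2)/2$. This set is homeomorphic to $O(n-1)$ if the geometric mean strictly separates one frequency from the others, and it is connected otherwise. For $n\ge3$ an optimal matrix cannot be chosen continuously over all stiffness matrices, and we compute the exact cost of continuity. On the class of systems whose ordered frequencies are at least $a_1\le\dots\le a_n$, the best decay rate that a continuous damping law can guarantee is $\min\{a_2,(a_1\cdots a_\rho)^{1/\rho}\}$, where $\rho$ is the Radon--Hurwitz number of $n$. An explicit law attains this rate, and its optimality rests on Adams' theorem on vector fields on spheres. For odd $n$, no continuous law guarantees more than proportional damping.
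\end{abstract}

\noindent\textbf{Keywords.} Optimal damping, Weyl--Horn theorem, Radon--Hurwitz number, vector fields on spheres

\smallskip
\noindent\textbf{MSC codes.} 15A18, 70J25, 57R25

\section{Introduction}\label{sec:intro}

A single oscillator
\[
\ddot x+2c\dot x+\omega^2x=0
\]
has the best decay rate when it is critically damped, that is, when $c=\omega$. This answer has two convenient features. It is unique, and it depends continuously on the stiffness, so that a damper can follow a spring whose stiffness changes.

For two degrees of freedom with natural frequencies $\omega_1\le\omega_2$, the optimal damping matrices in modal coordinates are \cite{AGZ2}
\begin{equation}\label{eq:two}
\frac1{\omega_1+\omega_2}
\begin{pmatrix}
2\omega_1\sqrt{\omega_1\omega_2}&\pm\frac12(\omega_2-\omega_1)^2\\[3pt]
\pm\frac12(\omega_2-\omega_1)^2&2\omega_2\sqrt{\omega_1\omega_2}
\end{pmatrix}.
\end{equation}
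Uniqueness is lost, but continuity survives: take the plus sign, and take for the second mode the first one turned counterclockwise by a right angle. The off-diagonal entry is essential, because an uncoupled mode cannot decay faster than its own frequency. In three dimensions a new difficulty appears. To couple the slowest mode $v$ to the others one has to choose a direction orthogonal to $v$, and by the hairy ball theorem this cannot be done continuously.

In this paper we determine what remains of uniqueness and of continuity for the system
\begin{equation}\label{eq:system}
M\ddot{\X}+2C\dot{\X}+K\X=0,\qquad \X\in\R^n,\quad n\ge2 .
\end{equation}
The matrices $M$, $C$, $K$ are real and symmetric, and $M$, $K$ are positive definite. No sign condition is imposed on $C$. We list the natural frequencies in increasing order, $\omega_1\le\dots\le\omega_n$. The \emph{decay rate} is $\gamma=-\max\Re r$, the maximum being taken over the roots of $\det(r^2M+2rC+K)$.

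The problem of maximizing $\gamma$ was studied by Freitas and Lancaster \cite{FL}. Arnold, Gendelman and Zharnitsky \cite{AGZ} used the Weyl--Horn theorem to construct, for all $M$ and $K$, a damping matrix with the largest possible rate
\[
\omega_*=(\omega_1\cdots\omega_n)^{1/n}.
\]
Proportional damping reaches only $\omega_1$. They also observed that the optimum is far from unique for $n\ge3$, and left the following question open.

\begin{problem}\label{pr:set}
Describe the set of all optimal damping matrices and find its connected components.
\end{problem}

The next question is how these sets fit together when $K$ varies. A \emph{damping law} is a map $K\mapsto C(K)$. Proportional critical damping is a continuous law, whereas the construction of \cite{AGZ} involves discrete choices.

\begin{problem}\label{pr:law}
Given $0<a_1\le\dots\le a_n$, find the best decay rate that a continuous damping law can guarantee for all systems with $\omega_j\ge a_j$, $j=1,\dots,n$.
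\end{problem}

Without continuity the answer would be $(a_1\cdots a_n)^{1/n}$.

We solve both problems. The optimal set is homeomorphic to the orthogonal group $O(n-1)$ if $\omega_*<\omega_2$ or $\omega_*>\omega_{n-1}$, and it is connected in all other cases. Its dimension is $(n-1)(n-2)/2$ unless all frequencies are equal (Theorem~\ref{th:set}).

The answer to Problem~\ref{pr:law} depends on the arithmetic of $n$. Write $n=2^{4p+q}(2s+1)$ with $0\le q\le3$, and let
\[
\rho=\rho(n)=8p+2^q
\]
be the Radon--Hurwitz number. Theorem~\ref{th:law} states that the best guaranteed rate is
\begin{equation}\label{eq:Gamma}
\Gamma(a)=\min\bigl\{a_2,\ (a_1a_2\cdots a_\rho)^{1/\rho}\bigr\},
\end{equation}
and that one explicit law attains it for all $a$ at once. In particular, for odd $n$ the whole advantage over proportional damping disappears in the worst case.

Topological obstructions to continuous algorithms go back at least to Smale \cite{Smale}, and vector fields on spheres were applied to eigenvalue crossings in \cite{FRS}. We know of no earlier result of this kind for decay rates.

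Section~\ref{sec:prelim} contains an a priori bound and a reduction that removes one degree of freedom. Section~\ref{sec:set} solves Problem~\ref{pr:set}, and Section~\ref{sec:law} solves Problem~\ref{pr:law}. Examples and mechanical applications follow in Sections~\ref{sec:examples} and~\ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}

The substitution $\X=M^{-1/2}\mathbf y$ reduces \eqref{eq:system} to the case $M=I$, which we assume from now on. We do not diagonalize $K$, since it will vary. We write
\[
Q(r)=r^2I+2rC+K,
\]
and denote the frequencies and the decay rate by $\omega_j(K)$ and $\gamma(K,C)$. Rescaling time gives $\gamma(t^2K,tC)=t\gamma(K,C)$ for $t>0$. Proportional critical damping is $C=K^{1/2}$, and $\gamma(K,K^{1/2})=\omega_1(K)$.

The compression of $K$ to a subspace $W$ is denoted by $K_W$. The first lemma is the a priori bound of \cite{AGZ}, applied to a subsystem. It does not use the symmetry of $C$.

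\begin{lemma}\label{lem:bound}
If a subspace $W$ of dimension $k\ge1$ is invariant under $K$ and $C$, then
\[
\gamma(K,C)\le(\det K_W)^{1/(2k)}.
\]
In particular $\gamma(K,C)\le\omega_*$, with equality if and only if $\det Q(r)=(r+\omega_*)^{2n}$.
\end{lemma}

\begin{proof}
The polynomial $\det Q(r)|_W$ divides $\det Q(r)$, and the product of its $2k$ roots is $\det K_W$. Every root satisfies $|r|\ge-\Re r\ge\gamma$. This gives the bound, and equality forces every root of this polynomial to be $-\gamma$.
\end{proof}

\subsection{Removing one degree of freedom}

\begin{definition}
A unit vector $u$, or the line it spans, is \emph{neutral} if $\langle Ku,u\rangle=1$.
\end{definition}

Let $u$ be neutral and put $b=Ku-u\in u^\perp$. With respect to the splitting $\R u\oplus u^\perp$, and for a symmetric operator $C'$ on $u^\perp$, we write
\[
K=\begin{pmatrix}1&b^T\\ b&K_{u^\perp}\end{pmatrix},\qquad
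K/u=K_{u^\perp}-bb^T,\qquad
u\star C'=\begin{pmatrix}1&b^T/2\\ b/2&C'\end{pmatrix}.
\]
The operators $K/u$ and $u\star C'$ do not change when $u$ is replaced by $-u$. The passage from $K$ to $K/u$ is one step of the Cholesky factorization. Such steps, with particular choices of $u$, underlie the known constructions of triangular matrices with prescribed singular values \cite{Horn,KS,JHL}. Here we keep track of all choices.

\begin{lemma}\label{lem:step}
The operator $K/u$ is positive definite, $\det(K/u)=\det K$, and $(K/u)^{-1}=(K^{-1})_{u^\perp}$. Moreover,
\begin{gather}
\omega_j(K)\le\omega_j(K/u)\le\omega_{j+1}(K),\label{eq:interlace}\\
\omega_1(K/u)\cdots\omega_{m-1}(K/u)\ge\omega_1(K)\cdots\omega_m(K),\qquad 2\le m\le n,\label{eq:product}\\
\gamma(K,u\star C')=\min\{1,\gamma(K/u,C')\}.\label{eq:rate}
\end{gather}
\end{lemma}

\begin{proof}
The first assertions are standard properties of the Schur complement, and \eqref{eq:interlace} is Cauchy interlacing for $K^{-1}$. Let $W'$ be spanned by the $m-1$ slowest modes of $K/u$, and let $W=\R u\oplus W'$. Then $\det(K/u)_{W'}=\det K_W\ge\omega_1(K)^2\cdots\omega_m(K)^2$, which is \eqref{eq:product}. Finally, for $C=u\star C'$,
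\[
Q(r)=\begin{pmatrix}(r+1)^2&(r+1)b^T\\(r+1)b&r^2I+2rC'+K_{u^\perp}\end{pmatrix},
\]
so that $\det Q(r)=(r+1)^2\det(r^2I+2rC'+K/u)$.
\end{proof}

\section{The set of optimal damping matrices}\label{sec:set}

Let $\D(K)$ be the set of symmetric $C$ with $\gamma(K,C)=\omega_*$. When discussing $\D(K)$ we normalize $\det K=1$, so that
\[
\D(K)=\{C=C^T:\ \det Q(r)=(r+1)^{2n}\}.
\]
Replacing $r$ by $1/r$ shows that
\begin{equation}\label{eq:dual}
C\mapsto K^{-1/2}CK^{-1/2}
\end{equation}
is a homeomorphism from $\D(K)$ onto $\D(K^{-1})$.

\subsection{Generating all optimal matrices}

Since $\omega_1\le1\le\omega_n$, neutral vectors exist. Choose one, pass to $K/u$, and repeat until one degree of freedom is left, for which the optimal damping is $1$. By \eqref{eq:rate} this procedure produces an optimal matrix. We show that it produces all of them. For $C\in\D(K)$ put $N(C)=\ker(I-2C+K)$, a nonzero subspace.

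\begin{lemma}\label{lem:all}
Let $n\ge2$ and $\det K=1$. Then $\D(K)$ consists exactly of the matrices $u\star C'$ with $u$ neutral and $C'\in\D(K/u)$. A given $C\in\D(K)$ has such a representation with a unit vector $u$ if and only if $u\in N(C)$. In that case
\begin{equation}\label{eq:kernel}
N(C)=\R u\oplus\bigl(N(C')\cap b^\perp\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $C\in\D(K)$. The matrix $Q(r)$ is nonsingular for $r\ne-1$ and positive definite for real $r$ of large modulus. Hence it is positive semidefinite for all real $r$. If $u\in N(C)$ is a unit vector, then $\langle Q(r)u,u\rangle$ is a nonnegative monic quadratic that vanishes at $-1$, so it equals $(r+1)^2$. Thus $u$ is neutral. The equation $Q(-1)u=0$ now reads $Cu=u+b/2$. Therefore $C=u\star C'$, and $C'\in\D(K/u)$ by \eqref{eq:rate}.

Conversely, if $C=u\star C'$ with $C'\in\D(K/u)$, then
\[
I-2C+K=0\oplus\bigl((I-2C'+K/u)+bb^T\bigr).
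\]
Both terms in the second block are positive semidefinite, which gives \eqref{eq:kernel}.
\end{proof}

By induction $\D(K)$ is nonempty and bounded, hence a compact real algebraic set, and $\D(I)=\{I\}$.

\begin{remark}\label{rem:factor}
If $K/u=A'^TA'$ and $2C'=A'+A'^T$, then $A=\left(\begin{smallmatrix}1&b^T\\0&A'\end{smallmatrix}\right)$ satisfies $K=A^TA$ and $2C=A+A^T$. So every optimal matrix is the symmetric part of a factor of $K$ whose eigenvalues all equal $1$. Thus the ansatz of \cite{AGZ} loses nothing. This is an instance of the classical factorization of nonnegative matrix polynomials \cite{GLR}.
\end{remark}

\begin{lemma}\label{lem:dim}
If $\det K=1$ and $K\ne I$, then $\dim\D(K)=d_n:=(n-1)(n-2)/2$.
\end{lemma}

\begin{proof}
We use induction on $n$ and the fibre dimension formula for semialgebraic maps. The form $K-I$ is indefinite, so the neutral lines make up a projective quadric of dimension $n-2$. Lemma~\ref{lem:all} gives $\dim\D(K)\le n-2+d_{n-1}=d_n$ for $n\ge3$, and $\D(K)$ is finite for $n=2$.

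Call $C$ \emph{regular} if $N(C)$ is a line. We claim that for every hyperplane $H$, the regular $C$ with $N(C)\not\subset H$ form a set of dimension $d_n$. For $n=2$ there are two neutral lines and both have $b\ne0$. By \eqref{eq:kernel} both give regular matrices, and at least one of them lies outside $H$.

Let $n\ge3$. The null vectors of the indefinite form $K-I$ span $\R^n$. Those outside its kernel, which are the ones with $b\ne0$, are dense among them and are smooth points of the quadric. The equality $K/u=I$ means that the nonzero form $I-K^{-1}$ vanishes on $u^\perp$, and this happens for at most two lines. So the neutral lines outside $H$ with $b\neq0$ and $K/u\ne I$ form a set of dimension $n-2$. For each of them, the regular $C'\in\D(K/u)$ with $N(C')\not\subset b^\perp$ form a set of dimension $d_{n-1}$. By \eqref{eq:kernel} we have $N(u\star C')=\R u$. The resulting matrices are therefore regular and distinct, and the claim follows.
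\end{proof}

\subsection{A single slow mode}

When only one frequency lies below the target rate $1$, all choices in the procedure can be encoded in an orthonormal frame. This construction will also be used in Section~\ref{sec:law}, so we do not yet assume $\det K=1$.

\begin{definition}
Let $K$ be a positive definite operator on a subspace of $\R^n$, and let $f=(v,w_2,\dots,w_m)$, $m\ge2$, be an orthonormal system in that subspace. The pair $(K,f)$ is \emph{admissible} if
\[
Kv=\omega_1^2v,\qquad \omega_1<1\le\omega_2,\qquad \omega_1\cdots\omega_m\ge1 .
\]
\end{definition}

We assign a damping matrix $\Psi(K,f)$ to every admissible pair, by recursion on $m$. Since $\langle Kw_2,w_2\rangle\ge1$, the formula
\begin{equation}\label{eq:u}
u=v\cos\phi+w_2\sin\phi,\qquad
\sin^2\phi=\frac{1-\omega_1^2}{\langle Kw_2,w_2\rangle-\omega_1^2},\qquad 0<\phi\le\frac\pi2,
\end{equation}
defines a neutral vector. If $\omega_1(K/u)\ge1$, we stop and put
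\[
\Psi(K,f)=u\star(K/u)^{1/2}.
\]
By \eqref{eq:product} this is always the case when $m=2$.

Suppose that $\omega_1(K/u)<1$. By \eqref{eq:interlace} this frequency is simple. Let $v'\in u^\perp$ be its unit mode. We have $\langle K^{-1}v',v'\rangle=\omega_1(K/u)^{-2}>1$, while $K^{-1}\le I$ on $v^\perp$. Hence $v'\notin v^\perp$, and we fix its sign by $\langle v',v\rangle>0$. The vectors $w_3,\dots,w_m$ lie in $u^\perp\cap v^\perp$, so $v',w_3,\dots,w_m$ are linearly independent. Let $f'$ be their Gram--Schmidt orthonormalization. By \eqref{eq:interlace} and \eqref{eq:product} the pair $(K/u,f')$ is admissible, and we put
\[
\Psi(K,f)=u\star\Psi(K/u,f').
\]

In the next lemma, convergence of operators includes convergence of the subspaces on which they act.

\begin{lemma}\label{lem:Psi}
The map $\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] $\gamma(K,\Psi(K,f))=1$ and $\Psi(K,-f)=\Psi(K,f)$.
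\item[(ii)] If the pairs $(K_\nu,f_\nu)$ are admissible, $K_\nu\to K$ and $\omega_1(K)=1$, then $\Psi(K_\nu,f_\nu)\to K^{1/2}$.
\item[(iii)] $\Psi$ is continuous on the set of admissible pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$, and write $\Psi(K,f)=u\star C'$.

(i) The first assertion follows from \eqref{eq:rate}. Changing $f$ to $-f$ changes $u$ to $-u$ and $f'$ to $-f'$, which gives the second.

(ii) It suffices to consider subsequences along which $u_\nu\to u$. Since $K\ge I$ and $\langle Ku,u\rangle=1$, we have $Ku=u$. Hence $b_\nu\to0$ and $K_\nu/u_\nu\to K_{u^\perp}\ge I$. Then $C'_\nu\to(K_{u^\perp})^{1/2}$, by continuity of the square root for the terms where the recursion stops, and by the induction hypothesis for the others. So $u_\nu\star C_\nu'\to K^{1/2}$.

(iii) The vector $u$ and the operator $K/u$ depend continuously on $(K,f)$, and so does $f'$ where it is defined. Thus $C'$ is continuous at the pairs with $\omega_1(K/u)\ne1$. At the remaining pairs it is continuous by (ii).
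\end{proof}

\begin{lemma}\label{lem:On}
Let $\det K=1$ and $\omega_2>1$, and fix a unit slowest mode $v$. Then
\[
(w_2,\dots,w_n)\mapsto\Psi(K,(v,w_2,\dots,w_n))
\]
is a homeomorphism from the space of orthonormal bases of $v^\perp$ onto $\D(K)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Psi} and compactness it is enough to prove that the map is bijective. The form $K-I$ is positive definite on $v^\perp$ and vanishes on $N(C)$ for every $C\in\D(K)$. Hence $N(C)$ is always a line, and by Lemma~\ref{lem:all} the optimal matrices correspond bijectively to the pairs $(\R u,C')$.

Every neutral line differs from $\R v$ and contains exactly one unit vector with $\langle u,v\rangle>0$. So \eqref{eq:u} is a bijection between the unit vectors $w_2\in v^\perp$ and the neutral lines. This settles the case $n=2$.

For $n\ge3$ fix $w_2$. The operator $K/u$ again satisfies the hypotheses. Orthogonal projection along $v'$ maps $u^\perp\cap v^\perp$ isomorphically onto $u^\perp\cap v'^\perp$. Followed by orthonormalization, it gives a bijection between the orthonormal bases of these two spaces. The lemma follows by induction.
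\end{proof}

\subsection{Connected components}

Let $\det K=1$. Call $K$ \emph{one-sided} if $\omega_2>1$ or $\omega_{n-1}<1$. This is an open condition. By Lemma~\ref{lem:On} and \eqref{eq:dual}, for such $K$ the set $\D(K)$ is homeomorphic to $O(n-1)$. By Lemma~\ref{lem:Psi}(iii), each of its points also extends to a continuous choice of an optimal matrix for all nearby $K$.

We show by induction on $n$ that $\D(K)$ is connected when $K$ is not one-sided, that is, when $\omega_2\le1\le\omega_{n-1}$. For $n=2$ this means $K=I$. So let $n\ge3$ and $K\ne I$. The quadric $\mathcal Q$ of neutral lines is connected. Indeed, if $K-I$ is singular, then $\mathcal Q$ is a cone with vertex $\mathbb P(\ker(K-I))$. Otherwise it is $(S^{i}\times S^{j})/\{\pm1\}$ with $i+j=n-2\ge1$.

Consider the compact space
\[
Y=\{(\ell,C)\in\mathcal Q\times\D(K):\ \ell\subset N(C)\}.
\]
It maps onto $\D(K)$, so it suffices to prove that $Y$ is connected. By Lemma~\ref{lem:all}, the projection $\pi:Y\to\mathcal Q$ is onto and its fibre over $\R u$ is $\D(K/u)$. Let $U\subset\mathcal Q$ be the open set where $K/u$ is one-sided. Outside $U$ the fibres are connected by induction. Over $U$ every point lies on a local section, so $\pi$ is open there.

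Suppose that $Y$ is a disjoint union of nonempty closed sets $Y_1$ and $Y_2$. The set $\pi(Y_1)\cap\pi(Y_2)$ is closed, and it is nonempty because $\mathcal Q$ is connected. The fibres over it are disconnected, so it lies in $U$ and is therefore open. It follows that $U=\mathcal Q$.

To reach a contradiction, we look for numbers
\[
\mu_j\in[\omega_j,\omega_{j+1}],\quad 1\le j\le n-1,\qquad\text{with}\quad \mu_2\le1\le\mu_{n-2},
\]
whose product is $1$. For $n=3$ we have $\omega_2=1$ and take $\mu_1=\mu_2=1$. For $n\ge4$ the displayed conditions define a nonempty box, on which the product ranges over the interval
\[
\left[\frac1{\omega_n\min\{1,\omega_{n-2}\}},\ \frac1{\omega_1\max\{1,\omega_3\}}\right].
\]
The right endpoint is at least $1$, since $\omega_1\le1$ and $(\omega_1\omega_3)^2\le\omega_1\omega_2\omega_3\omega_4\le1$. In the same way the left endpoint is at most $1$. So the numbers $\mu_j$ exist.

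Every sequence that interlaces the spectrum of a real symmetric matrix is the spectrum of its compression to some hyperplane \cite{FP}. Choose a unit vector $u$ such that $(K^{-1})_{u^\perp}$ has eigenvalues $\mu_j^{-2}$. By Cramer's rule $\langle Ku,u\rangle=\det K\cdot\det(K^{-1})_{u^\perp}=1$. Thus $u$ is neutral, $K/u$ has frequencies $\mu_j$, and $\R u\notin U$. This is the required contradiction.

Undoing the normalization, we arrive at the solution of Problem~\ref{pr:set}.

\begin{theorem}\label{th:set}
Let $n\ge2$. The set $\D(K)$ of optimal damping matrices is compact. It is a point if all natural frequencies are equal, and otherwise it has dimension $(n-1)(n-2)/2$. If $\omega_*<\omega_2$ or $\omega_*>\omega_{n-1}$, then $\D(K)$ is homeomorphic to $O(n-1)$ and has two connected components. In all other cases it is connected.
\end{theorem}

The closest earlier result that we know is the connectedness theorem for real unit norm tight frames \cite{CMS}. It concerns the additive analogue of our problem, symmetric matrices with constant diagonal, when there are two distinct eigenvalues.

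\section{Continuous damping laws}\label{sec:law}

For $0<a_1\le\dots\le a_n$, let $\mathcal K(a)$ be the set of stiffness matrices with $\omega_j(K)\ge a_j$ for all $j$. We need both halves of the solution of the vector field problem; see \cite{Adams,James}.

\begin{theorem}[Hurwitz--Radon, Adams]\label{th:adams}
Let $\rho=\rho(n)$. There are real $n\times n$ matrices $J_2,\dots,J_\rho$ such that $v,J_2v,\dots,J_\rho v$ are orthonormal for every unit vector $v$. The sphere $S^{n-1}$ does not carry $\rho$ continuous tangent vector fields that are linearly independent at every point.
\end{theorem}

\subsection{Construction of the law}

Let $g=g(K)=\Gamma(\omega_1(K),\dots,\omega_n(K))$, with $\Gamma$ as in \eqref{eq:Gamma}. This is a continuous function of $K$, and $\omega_1\le g\le\omega_2$. If $g>\omega_1$, then $\rho\ge2$ and the unit slowest mode $v$ is determined up to sign. Define
\begin{equation}\label{eq:law}
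C(K)=
\begin{cases}
K^{1/2},& g=\omega_1,\\[2pt]
g\,\Psi\bigl(g^{-2}K,\ (v,J_2v,\dots,J_\rho v)\bigr),& g>\omega_1 .
\end{cases}
\end{equation}
In the second case the pair is admissible, because $\omega_1<g\le\omega_2$ and $g^\rho\le\omega_1\cdots\omega_\rho$. The frame is linear in $v$, so by Lemma~\ref{lem:Psi}(i) the sign of $v$ does not matter. In both cases $\gamma(K,C(K))=g$. The law is continuous on the open set $\{g>\omega_1\}$ by Lemma~\ref{lem:Psi}(iii), and at the remaining points by Lemma~\ref{lem:Psi}(ii). Since $\Gamma$ is nondecreasing in each variable, the law guarantees the rate $\Gamma(a)$ on $\mathcal K(a)$.

We now let $C(K)$ be an arbitrary continuous law on $\mathcal K(a)$, and show that each of the two terms in \eqref{eq:Gamma} bounds the rate it can guarantee.

\subsection{The second frequency}\label{sec:second}

For a plane $V\subset\R^n$ let
\[
K(V)=a_2^2P_V+a_n^2P_{V^\perp}\in\mathcal K(a),
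\]
where $P$ denotes orthogonal projection. The map $V\mapsto P_{V^\perp}C(K(V))|_V\in\Hom(V,V^\perp)$ is a continuous tangent vector field on the Grassmannian of planes in $\R^n$. This manifold has Euler characteristic $\lfloor n/2\rfloor\ne0$, so the field has a zero. At a zero, $V$ is invariant under both $K$ and $C$, and Lemma~\ref{lem:bound} gives $\gamma\le a_2$.

\subsection{The Radon--Hurwitz bound}

Suppose first that $a_2=\dots=a_n$, and put $K=a_1^2vv^T+a_2^2(I-vv^T)$ for $v\in S^{n-1}$. If $v,Cv,\dots,C^\rho v$ were linearly independent for every $v$, orthonormalization would give $\rho$ independent vector fields on the sphere. So for some $v$ the slow mode belongs to a decoupled subsystem with at most $\rho$ degrees of freedom, and Lemma~\ref{lem:bound} applies.

For general $a$ we need more: the decoupled subsystem must consist of the slowest modes. The argument will then produce vector fields that are multivalued, and we first check that Adams' theorem excludes these too. Let $V_{n,k}$ be the Stiefel manifold of orthonormal $k$-frames in $\R^n$. The \emph{degree} of a map from a closed oriented $(n-1)$-manifold to $V_{n,k}$ will mean the degree of its first vector as a map to $S^{n-1}$. The proof of the next lemma uses James' intrinsic join \cite{James}.

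\begin{lemma}\label{lem:stable}
Let $n$ be even and $k=\rho(n)+1\le n$. Every continuous map from a closed, stably parallelizable $(n-1)$-manifold to $V_{n,k}$ has even degree.
\end{lemma}

\begin{proof}
Suppose that such a map has odd degree. By the Pontryagin--Thom construction it defines a stable homotopy class $\alpha\in\pi^s_{n-1}(V_{n,k})$ whose image in $\pi^s_{n-1}(S^{n-1})=\mathbb Z$ is an odd number $d$.

Regard frames as $n\times k$ matrices. Stacking $\sqrt{t_1}F_1$, $\sqrt{t_2}F_2$, $\sqrt{t_3}F_3$, where $t_i\ge0$ and $\sum t_i=1$, defines a map of the triple join
\[
V_{n,k}*V_{n,k}*V_{n,k}\longrightarrow V_{3n,k}.
\]
It covers the standard homeomorphism of $S^{n-1}*S^{n-1}*S^{n-1}$ with $S^{3n-1}$. The triple join is naturally homotopy equivalent to the double suspension of the triple smash product. Hence $\alpha\wedge\alpha\wedge\alpha$ gives a class in $\pi^s_{3n-1}(V_{3n,k})$ of degree $\pm d^3$. The space $V_{3n,k}$ is $(3n-k-1)$-connected, and $3n-1\le2(3n-k)-1$. By Freudenthal's theorem this class comes from a map $S^{3n-1}\to V_{3n,k}$ of odd degree.

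The first $k$ columns of the reflection $I-2xx^T$, $x\in S^{3n-1}$, give another such map. Its degree is $\pm2$, because a generic value has two preimages $\pm x$ and the antipodal map of $S^{3n-1}$ preserves orientation. The degrees form a subgroup of $\mathbb Z$, so some map has degree $1$. By homotopy lifting, the bundle $V_{3n,k}\to S^{3n-1}$ has a section. This gives $k-1=\rho(n)=\rho(3n)$ independent vector fields on $S^{3n-1}$, contrary to Theorem~\ref{th:adams}.
\end{proof}

Let $X$ be the closed manifold of tuples $x=(v,\ell_2,\dots,\ell_\rho)$, where $v$ is a unit vector and $\ell_1=\R v,\ell_2,\dots,\ell_\rho$ are mutually orthogonal lines in $\R^n$. Put $W_j=\ell_1\oplus\dots\oplus\ell_j$.

\begin{lemma}\label{lem:invariant}
For every continuous map $C:X\to\R^{n\times n}$ there are $x\in X$ and $j\in\{1,\dots,\rho\}$ such that $W_j$ is invariant under $C(x)$.
\end{lemma}

\begin{proof}
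If $\rho=n$, take $j=n$. If $n$ is odd, then $X=S^{n-1}$ and the tangent field $P_{v^\perp}Cv$ has a zero. So let $n$ be even and $\rho<n$, and suppose that no $W_j$ is ever invariant. By compactness this property survives small perturbations of $C$.

The map $X\to S^{n-1}$, $x\mapsto v$, is a tower of projective bundles. Its vertical tangent bundle $T$ has the same rank as the bundle $E$, where
\[
T=\bigoplus_{j=2}^{\rho}\Hom(\ell_j,W_j^\perp),\qquad
E=\bigoplus_{j=2}^{\rho}\Hom(\ell_{j-1},W_j^\perp).
\]
The components $P_{W_j^\perp}C|_{\ell_{j-1}}$ define a section $\sigma_C$ of $E$. At each point the linear map $C\mapsto\sigma_C$ is onto the fibre. After smoothing $C$ and adding a small generic constant matrix, we may therefore assume that $\sigma_C$ is transverse to zero. Its zero set $Z$ is then a closed manifold of dimension $n-1$.

On $Z$ we have $CW_{j-1}\subset W_j$ for $2\le j\le\rho$. Since $W_j$ is not invariant, $C\ell_j\not\subset W_j$ for $1\le j\le\rho$. It follows that $v,Cv,\dots,C^\rho v$ are linearly independent, and that for $j\le\rho$ the first $j$ of them span $W_j$. Orthonormalizing them gives a continuous map
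\[
(e_1,\dots,e_{\rho+1}):Z\to V_{n,\rho+1},\qquad e_1=v,\qquad \ell_j=\R e_j\quad(j\le\rho).
\]

In particular all the line bundles $\ell_j$ are trivial over $Z$, so $T|_Z\cong E|_Z$. The normal bundle of $Z$ is $E|_Z$, whence
\[
TZ\oplus E|_Z\cong TX|_Z\cong e_1^*TS^{n-1}\oplus E|_Z .
\]
Thus $Z$ is stably parallelizable.

Modulo $2$, the degree of $e_1$ is the number of zeros of $\sigma_C$ on the fibre of $X$ over a regular value $v$. This parity is the same for all transverse sections of $E$ over that fibre. Take an orthonormal basis $y_1=v,y_2,\dots,y_n$ and a constant matrix $S$ with $Sy_{j-1}=y_j$. The components of the equation $\sigma_S=0$ give successively $\ell_2=\R y_2,\ \dots,\ \ell_\rho=\R y_\rho$. The linearization at this point is block triangular with invertible diagonal blocks. So $\sigma_S$ has a single transverse zero, and the degree of $e_1$ is odd. This contradicts Lemma~\ref{lem:stable}.
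\end{proof}

We apply Lemma~\ref{lem:invariant} to $C(K(x))$, where
\[
K(x)=\sum_{j=1}^{\rho}a_j^2P_{\ell_j}+a_n^2P_{W_\rho^\perp}\in\mathcal K(a).
\]
At the point it provides, $W_j$ is invariant under both $K$ and $C$. Lemma~\ref{lem:bound} gives
\[
\gamma\le(a_1\cdots a_j)^{1/j}\le(a_1\cdots a_\rho)^{1/\rho}.
\]
Neither of the two upper bounds used the symmetry of $C$. This completes the solution of Problem~\ref{pr:law}.

\begin{theorem}\label{th:law}
Let $n\ge2$, $\rho=\rho(n)$ and $\Gamma(a)=\min\{a_2,(a_1\cdots a_\rho)^{1/\rho}\}$.
\begin{enumerate}
\item[(a)] The law \eqref{eq:law} is continuous and symmetric, and for every positive definite $K$ its decay rate is $\Gamma(\omega_1(K),\dots,\omega_n(K))$.
\item[(b)] For every $0<a_1\le\dots\le a_n$ and every continuous map $C:\mathcal K(a)\to\R^{n\times n}$, there is $K\in\mathcal K(a)$ with $\gamma(K,C(K))\le\Gamma(a)$.
\end{enumerate}
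Consequently,
\[
\max_{C(\cdot)\ \mathrm{continuous}}\ \inf_{K\in\mathcal K(a)}\gamma(K,C(K))=\Gamma(a).
\]
\end{theorem}

\begin{remark}
Theorems~\ref{th:set} and~\ref{th:law} hold for the system \eqref{eq:system} with any mass matrix. The law $M^{1/2}\,C(M^{-1/2}KM^{-1/2})\,M^{1/2}$ is jointly continuous in $M$ and $K$, and part (b) holds for each fixed $M$. Since (b) allows nonsymmetric $C$, gyroscopic terms do not improve the guaranteed rate.
\end{remark}

\begin{corollary}\label{cor:local}
An optimal damping matrix can be chosen continuously on the set of all stiffness matrices if $n=2$, but not if $n\ge3$. For $n\ge3$ it can be chosen continuously near $K_0$ if and only if the frequencies of $K_0$ are not all equal.
\end{corollary}

\begin{proof}
For $n=2$ we have $\Gamma=\omega_*$. Let $n\ge3$ and $K_0=\omega^2I$. Apply Section~\ref{sec:second} with $a_1=a_2=\omega$ and $a_3=\dots=a_n$ slightly larger. All the matrices $K(V)$ are close to $K_0$ and have $\omega_*>\omega$, while for one of them $\gamma\le\omega$.

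If $K_0$ is not scalar, normalize $\det K=1$. The proof of Lemma~\ref{lem:dim} gives a neutral vector $u$ with $b\ne0$ and $K_0/u\ne I$. Since $b\ne0$, the implicit function theorem extends $u$ to a neutral vector $u(K)$ that is continuous near $K_0$. Now apply induction to $K/u(K)$.
\end{proof}

\begin{remark}\label{rem:exact}
If $n$ is not divisible by $4$, the matrix $K$ in Theorem~\ref{th:law}(b) can be found with frequencies exactly $a_1,\dots,a_n$. In this case $\rho\le2$, $\Gamma(a)=(a_1\cdots a_\rho)^{1/\rho}$, and $\binom n\rho$ is odd. The Grassmannian of $\rho$-dimensional subspaces has $\binom n\rho$ Schubert cells, so its Euler characteristic is odd and its top Stiefel--Whitney class is nonzero. This class remains nonzero on the manifold of complete flags of modes, which is a tower of projective bundles over the Grassmannian. Hence the section $P_{W_\rho^\perp}C|_{W_\rho}$ vanishes at some flag, and Lemma~\ref{lem:bound} applies.
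\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Two degrees of freedom}

Let $\omega_1\omega_2=1$ and $\omega_1<1$, and let $J_2$ be the rotation by a right angle. Formula \eqref{eq:u} gives $\sin^2\phi=\omega_1/(\omega_1+\omega_2)$. Then $b=(\omega_2-\omega_1)J_2u$ and $K/u=1$, so
\[
C(K)=I+\tfrac12(ub^T+bu^T).
\]
In the basis $(v,J_2v)$ this is the matrix \eqref{eq:two} with the plus sign. The opposite rotation gives the minus sign, and these are the two points of $\D(K)\cong O(1)$.

\subsection{Three degrees of freedom}

Let $\omega_1\omega_2\omega_3=1$ and $K\ne I$. If $\omega_2\ne1$, then $\D(K)\cong O(2)$ consists of two disjoint circles. If $\omega_2=1$, it is a connected curve. The frequencies $(\frac12,1,2)$, used in \cite{AGZ} to exhibit non-uniqueness, are of the second kind.

Knowing all optimal matrices, we can decide when one of them is positive semidefinite. This happens if and only if
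\[
\alpha:=\omega_1-\omega_2+\omega_3\le3
\qquad\text{and}\qquad
\beta:=\omega_1^{-1}-\omega_2^{-1}+\omega_3^{-1}\le3 .
\]
To prove necessity, let $C\ge0$ be optimal and take $A$ as in Remark~\ref{rem:factor}. Its singular values are $\omega_j$, and those of the skew-symmetric matrix $A-C$ have the form $0,s,s$. By Mirsky's inequality \cite{Mirsky}, the $\ell^1$ distance between these two lists is at most the trace norm of $C$. Hence
\[
\alpha\le\omega_1+|\omega_2-s|+|\omega_3-s|\le\operatorname{tr}C=3 .
\]
The bound on $\beta$ follows from \eqref{eq:dual}.

To prove sufficiency, let $t^2=\alpha+\beta-2=(1-\omega_1)(1+\omega_2)(\omega_3-1)\ge0$ and
\[
A=\begin{pmatrix}1&t&\alpha-1\\0&1&t\\0&0&1\end{pmatrix}.
\]
Reversing the order of the columns gives a symmetric matrix with characteristic polynomial
\[
z^3-\alpha z^2-\beta z+1=(z-\omega_1)(z+\omega_2)(z-\omega_3).
\]
So $A^TA=K$ in a suitable orthonormal basis, and $C=\frac12(A+A^T)$ is optimal. It has the eigenvector $(1,0,-1)$ with eigenvalue $(3-\alpha)/2$. On the orthogonal plane it has a diagonal entry $1$ and determinant $(3-\beta)/2$. Hence $C\ge0$ when $\alpha,\beta\le3$.

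\subsection{One soft mode}

Let $a=(\varepsilon,1,\dots,1)$ with $0<\varepsilon<1$. Proportional damping guarantees the rate $\varepsilon$, optimal damping guarantees $\varepsilon^{1/n}$, and the best continuous law guarantees $\varepsilon^{1/\rho(n)}$, where
\[
\begin{array}{c|ccccccccccc}
n&2&3&4&5&6&7&8&12&16&32&64\\\hline
\rho(n)&2&1&4&1&2&1&8&4&9&10&12
\end{array}
\]
Continuity costs nothing here exactly when $n=2,4,8$. Adding a ninth oscillator to a system of eight lowers the guaranteed rate from $\varepsilon^{1/8}$ to $\varepsilon$.

\section{Mechanical applications}\label{sec:appl}

\subsection{A mass on an elastic suspension}

Suppose that a point mass is held by springs, and that a controller sets the damping as a continuous function of the measured stiffness matrix. The natural frequencies are known, but the principal axes may point in any direction. In the plane, with frequencies $(1,100)$, the law \eqref{eq:law} gives the optimal rate $10$ for every orientation. In space, with frequencies $(1,10,100)$, the optimal rate is again $10$. By Remark~\ref{rem:exact}, however, every such controller has an orientation in which the rate is at most $1$. To do better it must switch discontinuously, or use information other than the current stiffness matrix.

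\subsection{A rigid body on elastic mounts}

Here $n=6$ and $\rho=2$. The law \eqref{eq:law} takes at most one step, which couples the slowest mode $v$ to the direction $J_2v$. It raises the decay rate from $\omega_1$ to $\sqrt{\omega_1\omega_2}$. By Remark~\ref{rem:exact}, no continuous law does better for all stiffness matrices with the given frequencies, however stiff the other four modes are.

\section{Discussion and open problems}

The upper bound in Theorem~\ref{th:law} holds in particular for laws with positive semidefinite values. The law \eqref{eq:law} need not have this property, as \eqref{eq:two} already shows for well separated frequencies. For odd $n$ the positive definite law $K^{1/2}$ is best possible. For even $n$ the best rate guaranteed by a continuous positive semidefinite law remains to be found.

When $4$ divides $n$, our upper bound uses stiffness matrices with repeated frequencies, which belong to $\mathcal K(a)$. We do not know the best guaranteed rate, for general $a$, on the smaller class of matrices whose frequencies are exactly $a_1,\dots,a_n$. Smaller families can behave quite differently, since by Corollary~\ref{cor:local} there is no obstruction near a fixed non-scalar matrix. It would be useful to know which families of spring networks admit a continuous optimal law.

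Finally, one may allow a controller to switch between several continuous laws. How the guaranteed rate grows from $\Gamma(a)$ to $(a_1\cdots a_n)^{1/n}$ with the number of such laws is open.

\begin{thebibliography}{99}

\bibitem{Adams} J.~F. Adams, \emph{Vector fields on spheres}, Ann. of Math. (2), 75 (1962), pp.~603--632.

\bibitem{AGZ2} M.~D. Arnold, O.~V. Gendelman, and V.~Zharnitsky, \emph{Critical damping in linear system with two degrees of freedom: surprises and pitfalls}, arXiv:2608.08656, 2026.

\bibitem{AGZ} M.~D. Arnold, O.~V. Gendelman, and V.~Zharnitsky, \emph{Maximal multiplicity method for optimal damping problem}, arXiv preprint, September 2026.

\bibitem{CMS} J.~Cahill, D.~G. Mixon, and N.~Strawn, \emph{Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames}, SIAM J. Appl. Algebra Geom., 1 (2017), pp.~38--72.

\bibitem{FP} K.~Fan and G.~Pall, \emph{Imbedding conditions for Hermitian and normal matrices}, Canad. J. Math., 9 (1957), pp.~298--304.

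\bibitem{FL} P.~Freitas and P.~Lancaster, \emph{On the optimal value of the spectral abscissa for a system of linear oscillators}, SIAM J. Matrix Anal. Appl., 21 (1999), pp.~195--208.

\bibitem{FRS} S.~Friedland, J.~W. Robbin, and J.~H. Sylvester, \emph{On the crossing rule}, Comm. Pure Appl. Math., 37 (1984), pp.~19--37.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{Horn} A.~Horn, \emph{On the eigenvalues of a matrix with prescribed singular values}, Proc. Amer. Math. Soc., 5 (1954), pp.~4--7.

\bibitem{James} I.~M. James, \emph{The Topology of Stiefel Manifolds}, London Math. Soc. Lecture Note Ser. 24, Cambridge University Press, 1976.

\bibitem{JHL} Y.~Jiang, W.~W. Hager, and J.~Li, \emph{The geometric mean decomposition}, Linear Algebra Appl., 396 (2005), pp.~373--384.

\bibitem{KS} P.~Kosowski and A.~Smoktunowicz, \emph{On constructing unit triangular matrices with prescribed singular values}, Computing, 64 (2000), pp.~279--285.

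\bibitem{Mirsky} L.~Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms}, Quart. J. Math. Oxford, 11 (1960), pp.~50--59.

\bibitem{Smale} S.~Smale, \emph{On the topology of algorithms, I}, J. Complexity, 3 (1987), pp.~81--89.

\end{thebibliography}

\end{document}
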